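# Detecting a Change in a Step Graphon Is Easier than Estimating It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $T$ snapshots of a network on $n$ nodes, generated by a $K$-step graphon with sparsity $\rho$. At an unknown time $\tau$ the nodes may receive new latent features, and we test whether the graphon has changed as well. Enikeeva and Klopp showed that, in operator-norm distance, the cost of the unknown features lies between $n^{-1/4}$ and $(K\log n/n)^{1/4}$. We show that neither bound has the right dependence on $K$. For all $2\le K\le n^{3/2}$ and every sparsity, the minimax separation rate is, up to logarithmic factors and truncation at one,

$$\frac{K^{1/8}}{n^{1/4}}+\frac{K^{1/4}}{n^{3/8}}+\frac1{\sqrt{n\rho\min(\tau,T-\tau)}} .$$

The test adapts to $K$ and $\tau$ and needs no assumption on the rank, the block sizes or the separation of the blocks. In particular, polynomially small changes can be detected when there are more blocks than nodes, although the graphon then cannot be estimated at any polynomial rate.

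## 1 Introduction

The members of a network rarely keep their roles forever. After a reorganization, two adjacency matrices can look entirely different although the same mechanism produced them. It is then useful to know whether the mechanism has changed or the roles have only been redistributed.

Enikeeva and Klopp (2025) formalized this question in the sparse graphon model. Their test aligns the networks before and after a candidate change-point, and its threshold allows for the sampling error on each side. It therefore pays the price of estimating both graphons. We ask whether this is necessary: *does one have to learn a graphon in order to notice that it has changed?*

For discrete distributions, testing closeness is known to be much easier than learning. However, closeness tests count coincidences between observed symbols. In a network the symbols are block labels. They are unobserved, they cannot in general be recovered, and they have no correspondence across the change. We prove that these obstacles together cost only logarithmic factors.

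### 1.1 Contributions and comparison with previous results

Write $\tau_*=\min(\tau,T-\tau)$. For $K\le n/\log n$ and at least polylogarithmic degrees, Enikeeva and Klopp (2025) place the separation rate between

$$n^{-1/4}+(n\rho\tau_*)^{-1/2}\qquad\text{and}\qquad (K\log n/n)^{1/4}+(n\rho\tau_*)^{-1/2}.$$

We know of no later improvement. The exponent $1/4$ of $K/n$ is that of the agnostic error of graphon estimation in $L_2$ (Klopp, Tsybakov and Verzelen, 2017). Its analogue in cut distance was found by Klopp and Verzelen (2019).

For $T=2$ our problem contains two-sample testing of unaligned graphs. With aligned nodes, minimax rates are given by Ghoshdastidar et al. (2020). Without alignment, Tang et al. (2017) and Agterberg, Tang and Priebe (2020) construct consistent tests for low-rank models. Nguen, Madrid Padilla and Amini (2024) compare block models whose communities can be recovered and whose connectivity matrices have separated eigenvalues. Dan (2026) determines how many unaligned graphs are needed to distinguish a planted partition from an Erdős–Rényi model. These works do not give the minimax dependence on a growing number of blocks.

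Our proofs borrow several tools. The basic statistic and the discrete lower bound are those of Chan et al. (2014), who build on Paninski (2008) and Valiant (2011). High-confidence closeness testing was studied by Diakonikolas et al. (2021), and Do Ba et al. (2011) test transport distances on grids of several sizes. We also use the min–max form of subspace robust transport (Paty and Cuturi, 2019). Other sources are credited where they are used.

Our contributions are: 1) the minimax separation rate for step graphons, up to logarithms, for all $K\le n^{3/2}$, $\rho$ and $\tau$; 2) a test that attains it without knowing $K$ or $\tau$ and keeps its level over all graphons; 3) a polynomial gap between detection and estimation.

The results are information-theoretic, and our test is not computationally efficient. We do not optimize the logarithms, so the earlier upper bound remains better when $K$ is very small or the sampling term dominates.

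Section 2 states the problem, and Section 3 gives the test and the results. Proofs are in the appendices.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert-space and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The letters $c,C$ denote positive absolute constants, and $n$ exceeds an absolute constant. Put $L=\lceil\log n\rceil$. The relation $x\lesssim y$ means $x\le L^Cy$. "With high probability" (w.h.p.) means with probability at least $1-CL^{-3}$.

The squared Hellinger distance is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. It is jointly convex, subadditive over products and non-increasing under maps. Moreover, $\|p-q\|_1\le2H$ and $\int(p-q)^2/(p+q)\le2H^2$.

## 2 Modeling a change in a sparse graphon

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$, which we also view as an operator on $L_2[0,1]$. The class $\mathcal W_K$ consists of the graphons that are constant on products of the cells of some partition into at most $K$ blocks. The distance is

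$$\delta(W_1,W_2)=\inf_\iota\|W_1-W_2^\iota\|,\qquad W^\iota(x,y)=W(\iota x,\iota y),$$

where $\iota$ runs over measure-preserving bijections.

Node $i\le n$ has features $(\varepsilon_i,\varepsilon_i')$. These pairs are independent across nodes and have uniform marginals, with arbitrary dependence inside a pair. Given the features, the edges $A^t_{ij}$, for $i<j$ and $t\le T$, are independent Bernoulli variables with means

$$\rho W_1(\varepsilon_i,\varepsilon_j)\quad(t\le\tau),\qquad \rho W_2(\varepsilon'_i,\varepsilon'_j)\quad(t>\tau).$$

Here $1\le\tau<T$, and $\rho\in(0,1]$ is known. If links are missing independently at a known uniform rate and recorded as zeros, one multiplies $\rho$ by the sampling probability.

The null hypothesis is $\delta(W_1,W_2)=0$, with any $\tau$. Tests may be randomized. Let $\delta^*(K,\tau)$ be the infimum of the $u>0$ for which some test has, over $W_1,W_2\in\mathcal W_K$, type I error at most $\alpha$ and type II error at most $\beta$ against changes at $\tau$ with $\delta(W_1,W_2)\ge u$. Set

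$$a=K^{1/8}n^{-1/4}+K^{1/4}n^{-3/8},\qquad \varphi=a+(n\rho\tau_*)^{-1/2}.$$

## 3 Change-point detection problem

### 3.1 Comparing two windows

A *window* is an interval $I$ of $m$ consecutive times. It is *homogeneous* if it does not contain both $\tau$ and $\tau+1$. Put

$$N=\lfloor n/6\rfloor,\qquad \sigma=(N\rho m)^{-1/2}+N^{-1/4},$$

and let $h=2^{-J}$ be the smallest power of two with $h\ge L^B\sigma$, where $B$ is a large absolute constant. If $h\ge1$, the test accepts. Otherwise $1\le J\le L$ and $4^J\le\sqrt N$. A number $\lambda$ has *scale* $j$ if $2^{-j}<|\lambda|\le2^{1-j}$.

Each of the two windows uses its own $3N$ nodes, namely $N$ *landmarks* and $2N$ *probes*. The two sets of data are thus independent. We describe the construction for the first window and mark objects of the second with a prime.

Let $X_{xy}=(m\rho)^{-1}\sum_{t\in I}A^t_{xy}$. Vectors indexed by the landmarks have norm $\|w\|^2=N^{-1}\sum_yw_y^2$, and a kernel $M$ acts by $(Mw)_y=N^{-1}\sum_zM_{yz}w_z$. For a homogeneous window with graphon $W$ and features $\varepsilon$, define

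$$Sw=\frac1N\sum_y w_y\,W(\cdot,\varepsilon_y)\in L_2[0,1].$$

A probe $x$ sees a noisy version of $Sw(\varepsilon_x)$. The test compares the laws of these quantities in the two windows.

*Step 1. Dictionaries of weights.* Color the pairs of landmarks independently and uniformly with $0,\dots,L$. Let $\hat M_i$ have entries $(L+1)X_{yz}$ on pairs of color $i$ and zeros elsewhere. Let $\tilde M$ be a symmetric $[0,1]$-valued kernel nearest to $\hat M_0$ in operator norm.

For $1\le j\le J$, let $P_j$ project onto the eigenvectors of $\tilde M$ with eigenvalues of modulus above $2^{-j}/8$. Put $P_j^\perp=\mathrm{id}-P_j$ and

$$E_j=\sum_{i=0}^{L-1}\operatorname{range}\big(P_j^\perp\hat M_1\cdots P_j^\perp\hat M_iP_j\big).$$

Let $\mathcal N_j$ be a maximal $N^{-1}$-separated subset of $\{w\in E_j:\|w\|\le3,\ \|w\|_\infty\le L^22^j\}$. Since $\|\tilde M\|_{HS}\le1$, we have $\operatorname{rank}P_j\le64\cdot4^j$, and so

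$$\log|\mathcal N_j|\lesssim4^j.\tag{1}$$

*Step 2. Readings.* Put $r=64L$ and $D=rJ$. An *array* is a family $\mathbf w=(w_{j,i})_{j\le J,\,i\le r}$ with $w_{j,i}\in\mathcal N_j$. It defines $F=(Sw_{j,i}):[0,1]\to[-3,3]^D$. The *ideal readings* of a probe $x$ are

$$Y_0=0,\qquad Y_l=2^lF(\varepsilon_x)+L^{-4}\zeta_l\quad(1\le l\le J),$$

where all coordinates of the $\zeta_l$ are independent with density $g(z)=1/(\pi\cosh z)$. Let $Y^{\le j}$ be $Y$ with the coordinates of first index above $j$ set to zero. Lemma C.1 simulates $(Y_{l-1}^{\le j},Y_l^{\le j})$ from the observed edges of $x$, with squared Hellinger error $\lesssim4^l/N$.

*Step 3. Local tests.* Lemma C.2 gives a map $\mathsf c$ that sends each point of $\mathbb R^D$ to a unit cube containing it. Put

$$\mathsf b_{j,l}=\big(\mathsf c(Y_{l-1}^{\le j}),\,\mathsf c(Y_l^{\le j})\big).$$

In the local test $(j,l)$, for $1\le j,l\le J$, each probe receives the label $(\mathsf b_{j-1,l},\mathsf b_{j,l})$, computed from simulated readings. The probe is discarded if the two entries of its label coincide.

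Each window uses an independent Poisson$(N)$ number of its probes. We accept if either number exceeds $2N$, an event of probability at most $2e^{-cN}$ that we ignore below. If $\nu_b,\nu'_b$ are the counts of label $b$, set

$$\chi=\sum_{b:\,\nu_b+\nu'_b\ge2}\frac{(\nu_b-\nu'_b)^2-\nu_b-\nu'_b}{\nu_b+\nu'_b},\qquad \kappa=\#\{b:\nu_b+\nu'_b\ge2\}.$$

This local test is run once for each choice of the weights with first index at most $j$ in both windows. A pair $(\mathbf w,\mathbf w')$ *passes* if, for all $(j,l)$,

$$\chi\le L^{B'}\big(4^{j+l}+2^j\sqrt\kappa\big),\tag{2}$$

where $B'$ is a large absolute constant chosen after $B$.

*Step 4. Decision.* Let $\Gamma$ be a diagonal matrix, of any size $d'\ge0$, whose diagonal entries have moduli in $(h,1]$. A linear map $\Psi$ from $\mathbb R^{d'}$ to landmark vectors is a *frame* for $\Gamma$ if

$$\|\Psi\|\le2,\qquad\|(\Psi^*\Psi-\mathrm{id})\Gamma\|\le h,\qquad\|\tilde M-\Psi\Gamma\Psi^*\|\le4h.$$

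For $v\in\mathbb R^{d'}$, let $v^{(j)}$ keep only the coordinates at which $\Gamma$ has scale $j$.

We accept if and only if some $\Gamma$ has frames $\Psi,\Psi'$ in the two windows with the following property. For all $v_1,\dots,v_r$ in the unit ball, there is a passing pair such that, for all $j,i$,

$$\|\tilde M(w_{j,i}-\Psi v_i^{(j)})\|\le50h,\qquad\|\tilde M'(w'_{j,i}-\Psi'v_i^{(j)})\|\le50h.\tag{3}$$

**Proposition 1.** *Consider two homogeneous windows with graphons $W,W'$.*

*(i) If $\delta(W,W')=0$, the test accepts w.h.p.*

*(ii) If $W,W'\in\mathcal W_K$ with $K\le n^{3/2}$, then w.h.p. acceptance implies $\delta(W,W')\lesssim a+\sigma$.*

The proof rests on a balance between two effects. By (1), the unknown alignment at scale $j$ has entropy about $4^j$. On the other hand, a feature of scale $j$ is visible at resolution $2^{-l}$ on only a fraction $\lesssim4^{l-j}$ of the nodes. Discarding the other nodes reduces the fluctuations of $\chi$ by enough to pay for the union bound.

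Steps 1 and 2 remove the bias caused by edge noise. Under the null, the features of scale $j$ can then be matched to accuracy about $2^jN^{-1/2}$, whatever the sparsity.

### 3.2 Testing at an unknown location

First compare the single snapshots $1$ and $T$, and reject if this comparison rejects. Next, for each power of two $m\ge2$ with $4m\le T$ and $1/n\le\rho m\le1$, compare

$$(0,m]\ \text{ with }\ (T-m,T],\qquad\text{and}\qquad(m,2m]\ \text{ with }\ (T-2m,T-m].$$

Reject if both comparisons reject for some $m$. This test depends only on $n$, $T$ and $\rho$.

**Theorem 2.** *The type I error of this test is at most $1/\log n$ over all graphons. For every $2\le K\le n^{3/2}$ and every $\tau$, its type II error is at most $1/\log n$ whenever $W_1,W_2\in\mathcal W_K$ and $\delta(W_1,W_2)\ge L^C\varphi$.*

*Proof.* The four windows of a given $m$ are disjoint, so at least one of the two comparisons involves only homogeneous windows. There are $O(L)$ values of $m$, and Proposition 1(i) gives the level.

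For the power, we may assume $n\rho\tau_*\ge4$, since otherwise the alternative is empty. Let $m$ be the largest power of two not exceeding $\max\{1,\min(\tau_*/2,1/\rho)\}$. The test uses this $m$, and its comparisons involve homogeneous windows on opposite sides of $\tau$. Since $\sigma\le C\varphi$, Proposition 1(ii) applies. ∎

### 3.3 Lower bound and minimax separation rate

**Theorem 3.** *If $\alpha,\beta\le1/3$ and $K\ge2$, then*

$$\delta^*(K,\tau)\ge c\min\Big\{\frac a{\sqrt{\log K}},\frac1{(\log K)^{3/2}}\Big\}+c\min\Big\{1,\frac1{\sqrt{n\rho\tau_*}}\Big\}.$$

The second term and the case of bounded $K$ are due to Enikeeva and Klopp (2025). For the first term we embed discrete distributions into $\mathcal W_K$ in such a way that no relabeling can bring two distant distributions together.

**Corollary 4 (minimax separation rate).** *For $2\le K\le n^{3/2}$ and $\alpha,\beta\in[1/\log n,1/3]$,*

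$$cL^{-3/2}\min(1,\varphi)\le\delta^*(K,\tau)\le L^C\min(1,\varphi).$$

### 3.4 Comparison with estimation

**Proposition 5.** *For $K$ larger than an absolute constant, and all $\rho,T,\tau$,*

$$\inf_{\hat W}\sup_{W_1\in\mathcal W_K}\mathrm E\,\delta(\hat W,W_1)\ge c\min\Big\{\frac{(K/n)^{1/4}}{\sqrt{\log K}},\frac1{(\log K)^{3/2}}\Big\}.$$

**Example.** Consider dense networks and ignore logarithms.

| $K$ | earlier bounds for detection | rate of detection | lower bound for estimation |
|---|---|---|---|
| $n^{1/2}$ | between $n^{-1/4}$ and $n^{-1/8}$ | $n^{-3/16}$ | $n^{-1/8}$ |
| $n$ | between $n^{-1/4}$ and $1$ | $n^{-1/8}$ | $1$ |
| $n^{5/4}$ | between $n^{-1/4}$ and $1$ | $n^{-1/16}$ | $1$ |

For $K=n^\gamma$, polynomially small changes are uniformly detectable if and only if $\gamma<3/2$.

## A Upper bound results

We use the matrix Bernstein inequality (Tropp, 2012). A sum of independent centered $d_1\times d_2$ matrices of norm at most $R$, with variance parameter $v$, has norm at most $C(\sqrt{vt}+Rt)$ with probability at least $1-(d_1+d_2)e^{-t}$.

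Given the features, $X_{xy}/N$ is a sum of independent terms in $[0,\sigma^2]$ with total variance at most $\sigma^2/N$. We also have $N^{-1/2}\le\sigma^2\le L^{-2B}h^2$. In Lemmas A.1–A.3 and C.1 the exponents hidden in $\lesssim$ do not depend on $B$, and we fix $B$ large enough for these lemmas.

### A.1 The landmarks

Fix a homogeneous window. Let $M_{yz}=W(\varepsilon_y,\varepsilon_z)\mathbf 1_{y\ne z}$. Let $M_i$ be the mean of $\hat M_i$ given the features and colors, and put $\Xi_i=\hat M_i-M_i$.

Let $\Lambda$ be the diagonal matrix of the eigenvalues of $W$ with modulus above $h$, and let $\phi(x)$ be the vector of corresponding orthonormal eigenfunctions. Define the operators

$$\phi v=\langle\phi(\cdot),v\rangle,\qquad(\Phi v)_y=\langle\phi(\varepsilon_y),v\rangle.$$

We write $\Lambda_j,\phi_j,\Phi_j$ for the restrictions to the at most $4^j$ eigenvalues of scale $j$. Bessel's inequality gives $|\Lambda\phi(x)|\le1$, hence $|\phi(x)|\le1/h$.

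**Lemma A.1.** *With high probability, for all $i$ and $j$,*

$$\|\Phi^*\Phi-\mathrm{id}\|\le\tfrac12,\qquad\|(\Phi^*\Phi-\mathrm{id})\Lambda\|\le h,\tag{4}$$

$$\|S\Phi_j-\phi_j\Lambda_j\|+\|M\Phi_j-\Phi_j\Lambda_j\|\lesssim2^jN^{-1/2},\tag{5}$$

$$\|S-\phi\Lambda\Phi^*\|\le2h,\qquad\|M-\Phi\Lambda\Phi^*\|\le3h,\tag{6}$$

$$\|M_i-M\|\lesssim N^{-1/2},\qquad\|\Xi_i\|\lesssim\sigma.\tag{7}$$

*On this event $M$, $\tilde M$ and all $\hat M_i$ are within $h/8$ of each other, $\Phi$ is a frame for $\Lambda$, and for every $w$,*

$$\|Sw\|\le2\|\tilde Mw\|+10h\|w\|,\qquad\|\tilde Mw\|\le2\|Sw\|+8h\|w\|.\tag{8}$$

*Proof.* The two matrices in (4) are centered empirical means. Their expected squared Hilbert–Schmidt norms are at most $1/(Nh^4)$ and $1/(Nh^2)$, so Markov's inequality gives (4).

Similarly, $S\Phi_j$ is an empirical mean with expectation $\phi_j\Lambda_j$ and total variance at most $4^j/N$. Given $\varepsilon_y$, row $y$ of $M\Phi_j$ has mean $(1-1/N)\Lambda_j\phi_j(\varepsilon_y)$ and total variance at most $4^j/N$. This gives (5).

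For (6), let $R=W-\phi\Lambda\phi^*$. Then $\|R\|\le h$, $|R(x,y)|\le2/h$ and $\int R(x,y)^2dy\le1$. Define $S_R$ and $M_R$ from $R$ as $S$ and $M$ were defined from $W$, so that $S_R=S-\phi\Lambda\Phi^*$.

The operator $S_RS_R^*$ is an empirical mean with expectation $R^2$ and total variance at most $1/N$. Hence $\|S_R\|^2\le2h^2$ w.h.p. Next, the $(y,y')$ entry of $M_R^2-S_R^*S_R$ is

$$\frac1N\sum_{z\ne y,y'}R(\varepsilon_y,\varepsilon_z)R(\varepsilon_{y'},\varepsilon_z)-\int R(\varepsilon_y,u)R(\varepsilon_{y'},u)\,du.$$

For $y\ne y'$ its second moment is at most $C/N$, because $\mathrm E[R(\varepsilon_1,\varepsilon_3)^2R(\varepsilon_2,\varepsilon_3)^2]\le1$. For $y=y'$ it is at most $4/(Nh^2)+N^{-2}\le2$. Thus $\mathrm E\|M_R^2-S_R^*S_R\|_{HS}^2\le C/N$, and $\|M_R\|\le2h$ w.h.p. Finally, $M-\Phi\Lambda\Phi^*$ differs from $M_R$ by a diagonal kernel of norm at most $1/(Nh)\le h$.

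Bernstein's inequality gives (7), and $\|\tilde M-M\|\le2\|\hat M_0-M\|$ by the definition of $\tilde M$. The frame property follows. For (8), use (4) and (6) to compare both $\|Sw\|$ and $\|\tilde Mw\|$ with $|\Lambda\Phi^*w|$. ∎

Every frame, even one chosen after seeing all the data, represents the population graphon.

**Lemma A.2.** *On the event of Lemma A.1, for each frame $\Psi$ for any $\Gamma$ there is $\psi:\mathbb R^{d'}\to L_2$ with*

$$\|\psi\|\le4,\qquad\|S\Psi-\psi\Gamma\|\le Ch,\qquad\|W-\psi\Gamma\psi^*\|\le Ch.$$

*Proof.* Take $\psi=\phi\Phi^*\Psi$. We have $\Psi\Gamma\Psi^*=\Phi\Lambda\Phi^*+O(h)$ in operator norm. Multiplying on the left by $\phi\Phi^*$ and using (4) and (6) gives

$$\psi\Gamma\Psi^*=\phi\Lambda\Phi^*+O(h)=S+O(h).$$

Multiplication on the right by $\Psi$ gives the second claim. Multiplication on the right by $\Phi\phi^*$ gives the third. ∎

### A.2 The dictionaries

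The recursion in the next proof uses a fresh batch of edges at each step, as in the golfing scheme of Gross (2011).

**Lemma A.3.** *With high probability, for every $j$ and every $|v|\le1$ there is $w\in\mathcal N_j$ such that*

$$\|S(w-\Phi_jv)\|+\|Sw-\phi_j\Lambda_jv\|\lesssim2^jN^{-1/2}.$$

*Proof.* Put $\lambda=2^{-j}$ and $P=P_j$. On the event of Lemma A.1,

$$\|P^\perp M\|\le\lambda/4,\qquad\|P^\perp\hat M_i\|\le\lambda/4,\qquad\|SP^\perp\|\le C\lambda.$$

Define

$$U_L=0,\qquad U_{i-1}=P\Phi_j+P^\perp\hat M_iU_i\Lambda_j^{-1}.$$

The range of $U_0$ lies in $E_j$, and $\|U_i\|\le3$ by induction. Given the features and colors, $\Xi_i$ is independent of $(P,U_i)$ for $i\ge1$. The probability bounds below are applied conditionally on these variables.

*Step 1. The sup norm.* For $i<L$, the range of $U_i-\Phi_j$ lies in that of $P^\perp$. Also $\|M\Phi_j\|\le5\lambda$ by (5). Hence $\|\hat M_iU_i\|\le7\lambda$.

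Any $Pw$ equals $\tilde Mu$ for some $u$ with $\|u\|\le8\|w\|/\lambda$. Since $\tilde M$ has entries in $[0,1]$, we get $\|Pw\|_\infty\le8\|w\|/\lambda$.

Write $\|U\|_{2\to\infty}$ for the largest Euclidean norm of a row, and $u_i=\|U_i\|_{2\to\infty}$. Clearly $\|M_iU_i\|_{2\to\infty}\le3(L+1)$. Bernstein's inequality, applied to each row, gives w.h.p.

$$\|\Xi_iU_i\|_{2\to\infty}\lesssim\sigma\|U_i\|_{HS}+\sigma^2u_i.$$

As $\|U_i\|_{HS}\le3/\lambda$, the left side is at most $1+\lambda u_i/2$ for large $B$. The recursion now yields $u_{i-1}\le CL/\lambda+u_i/2$. Therefore $u_0\le L^22^j$.

*Step 2. The bias.* Put $\Delta_i=M\Phi_j-\Phi_j\Lambda_j+(M_i-M)U_i$. By (5) and (7), $\|\Delta_i\|\lesssim2^jN^{-1/2}$. The recursion reads

$$U_{i-1}-\Phi_j=P^\perp\big[M(U_i-\Phi_j)+\Delta_i+\Xi_iU_i\big]\Lambda_j^{-1}.$$

With $G_i=SP^\perp(MP^\perp)^{i-1}$, it follows that

$$S(U_0-\Phi_j)=\sum_{i=1}^LG_i(\Delta_i+\Xi_iU_i)\Lambda_j^{-i}-S(P^\perp M)^L\Phi_j\Lambda_j^{-L}.$$

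The last term has norm at most $2\cdot4^{-L}\le1/N$. Since $\|G_i\|\le C\lambda(\lambda/4)^{i-1}$, the terms containing $\Delta_i$ contribute $\lesssim2^jN^{-1/2}$.

For the remaining terms, $\|S\|_{HS}\le1$ gives $\|G_i\|_{HS}\le(\lambda/4)^{i-1}$. By conditional independence,

$$\mathrm E\|G_i\Xi_iU_i\|_{HS}^2\le\frac{2(L+1)^2\sigma^2}N\|G_i\|_{HS}^2\|U_i\|_{HS}^2.$$

By Markov's inequality these terms contribute $\lesssim(\sigma/\lambda)2^jN^{-1/2}\le2^jN^{-1/2}$ w.h.p.

By Step 1, some $w\in\mathcal N_j$ is within $1/N$ of $U_0v$. Step 2 and (5) complete the proof. ∎

### A.3 The local tests

**Lemma A.4.** *Condition on the features, edges and colors of the landmarks in both windows. If $B'$ is large enough, then w.h.p. the following hold for all pairs of arrays simultaneously.*

*(i) If $\|Sw_{j,i}-S'w'_{j,i}\|$ is at most twice the bound of Lemma A.3 for all $j,i$, then the pair passes.*

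*(ii) Suppose that $W,W'\in\mathcal W_K$, that the pair passes, and that $\|Sw_{j,i}\|+\|S'w'_{j,i}\|\le L2^{-j}$ for all $j,i$. Then the laws of $F$ and $F'$ at a uniform point have a coupling with $\mathrm E|F-F'|^2\lesssim a^2+h^2$.*

*Proof.* In a local test $(j,l)$, let $p,q$ be the sub-probability vectors of retained labels. The counts are independent Poisson variables with means $Np_b$ and $Nq_b$. By (1), there are at most $\exp(L^C4^j)$ local tests with index $(j,l)$. We may therefore apply Lemma C.3 to all of them simultaneously, with some $t\lesssim4^j$.

(i) Since $|(\log g)'|\le1$, we have $H^2(g,g(\cdot-u))\le Cu^2$. Thus the laws of the ideal readings $(Y_{l-1}^{\le j},Y_l^{\le j})$ in the two windows satisfy $H^2\lesssim4^{j+l}/N$. By Lemma C.1, so do the laws of the simulated readings. Hence $N\sum_b(p_b-q_b)^2/(p_b+q_b)\lesssim4^{j+l}$, and Lemma C.3 gives (2).

(ii) *Step 1. One local test.* Condition each noise coordinate of the ideal readings on $L^{-4}|\zeta|\le\omega$, where $\omega=1/(8D+8)$. Let $\bar p,\bar q$ be the resulting label vectors. The conditioning costs at most $CDe^{-\omega L^4}\le1/N$ in $H^2$. So

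$$H^2(p,\bar p)+H^2(q,\bar q)\lesssim4^l/N.\tag{9}$$

Let $\mathcal A$ be the support of $\bar p+\bar q$. Each of $F,F'$ takes at most $K$ values, so Lemma C.2(a) gives $|\mathcal A|\le2K(D+1)^4\lesssim K$.

By Lemma C.2(b), a probe with these readings is retained only if $2^l|Sw_{j,i}(\varepsilon_x)|\ge1/16$ for some $i$. Chebyshev's inequality and (9) give

$$(p+q)(\mathcal A)\lesssim4^{l-j},\qquad(p+q)(\mathcal A^c)\lesssim4^l/N.$$

A Poisson variable with mean $\mu$ exceeds $2\mu+t$ with probability at most $e^{-t}$. Applying this to the numbers of probes with labels in $\mathcal A$ and in $\mathcal A^c$, within the same union bound, we obtain

$$\kappa\lesssim\min(K,N4^{l-j})+4^l+4^j.$$

Now (2) and Lemma C.3 imply

$$N\sum_b\frac{(p_b-q_b)^2}{p_b+q_b+1/N}\lesssim4^{j+l}+\min\big(2^j\sqrt K,\,2^l\sqrt N\big).$$

By the Cauchy–Schwarz inequality and $4^j\le\sqrt N$,

$$\Big(\sum_{b\in\mathcal A}|p_b-q_b|\Big)^2\lesssim\Big(4^{l-j}+\frac KN\Big)\frac{4^{j+l}+\min(2^j\sqrt K,2^l\sqrt N)}N\le C\,16^l\Big(\frac{\sqrt K}N+\frac K{N^{3/2}}\Big).$$

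Using (9) once more, we conclude that $\|\bar p-\bar q\|_1\lesssim4^la^2$.

*Step 2. Summing over scales.* Keep the conditioned ideal readings, and put $\mathsf C_l=\mathsf c(Y_l)$. Let $\pi_l,\pi'_l$ be the laws of $\mathsf b_{J,l}=(\mathsf C_{l-1},\mathsf C_l)$ in the two windows. For any function $|f|\le1$,

$$f(\mathsf b_{J,l})=f(\mathsf b_{0,l})+\sum_{j=1}^J\big[f(\mathsf b_{j,l})-f(\mathsf b_{j-1,l})\big].$$

The first term is constant. The $j$th summand is a function of the label in test $(j,l)$, is bounded by $2$, and vanishes on discarded probes. Step 1 therefore gives $\|\pi_l-\pi'_l\|_1\lesssim4^la^2$.

*Step 3. Coupling across resolutions.* Form the Markov chain $(\mathsf C_0,\dots,\mathsf C_J,F)$ whose consecutive pairs have the laws described above, with $(\mathsf C_J,F)$ keeping its original joint law. By Lemma C.2(a), $F\in2^{-J}\mathsf C_J$, and the cubes $2^{-l}\mathsf C_l$ and $2^{1-l}\mathsf C_{l-1}$ intersect for $l\ge2$. Thus, for $l\ge1$, $F$ is within sup-distance $2^{1-l}$ of every point of $2^{-l}\mathsf C_l$.

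Couple the chains of the two windows maximally at each step, starting from their common value $\mathsf C_0$. They first disagree at step $l\le J$ with probability at most

$$\sum_{\mathsf C}\mathrm P(\mathsf C_{l-1}=\mathsf C)\,\mathrm{TV}\big(\pi_l(\cdot\mid\mathsf C),\pi'_l(\cdot\mid\mathsf C)\big)\le\|\pi_l-\pi'_l\|_1.$$

If they agree up to step $l-1$, where $1\le l\le J+1$, then $\|F-F'\|_\infty\le12\cdot2^{-l}$. Consequently

$$\mathrm E|F-F'|^2\le CD\Big(h^2+\sum_{l=1}^J4^{-l}\|\pi_l-\pi'_l\|_1\Big)\lesssim h^2+a^2.\qquad∎$$

### A.4 Proof of Proposition 1

If $h\ge1$, both claims are trivial. Otherwise we work on the events of Lemmas A.1, A.3 and A.4.

(i) The cut norm is at most the operator norm, so $W$ and $W'$ are at cut distance zero. They therefore have a common pullback under measure-preserving maps (Lovász, 2012, Chapters 10 and 13). Since the windows use disjoint nodes, we may assume $W=W'$ without changing the law of the data.

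Choose $\Gamma=\Lambda$, $\Psi=\Phi$ and $\Psi'=\Phi'$. Given $v_1,\dots,v_r$, apply Lemma A.3 to each $v_i^{(j)}$ in both windows. Its bound is at most $h$, so (8) gives (3). Both $Sw_{j,i}$ and $S'w'_{j,i}$ approximate the same function $\phi\Lambda v_i^{(j)}$. The pair therefore passes by Lemma A.4(i).

(ii) Suppose that the test accepts with $\Gamma,\Psi,\Psi'$, and take $\psi,\psi'$ from Lemma A.2. Write $S\Psi v=\langle G(\cdot),v\rangle$ and $S'\Psi'v=\langle G'(\cdot),v\rangle$. The functions $G,G'$ are constant on blocks.

Fix $v_1,\dots,v_r$ in the unit ball and a passing pair satisfying (3). By (8), $\|S(w_{j,i}-\Psi v_i^{(j)})\|\le150h$. Lemma A.2 then gives $\|Sw_{j,i}\|\le C2^{-j}$, and likewise in the second window. So Lemma A.4(ii) applies. Lifting its coupling to the blocks and summing over $j$, we obtain

$$\min_\gamma\ \mathrm E_\gamma\sum_{i=1}^r\langle G-G',v_i\rangle^2\lesssim a^2+h^2,\tag{10}$$

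where $\gamma$ runs over couplings of the two block distributions.

We need one coupling that works in all directions. By the minimax theorem for bilinear functions,

$$\eta^2:=\min_\gamma\big\|\mathrm E_\gamma(G-G')(G-G')^\top\big\|=\max_{\Sigma\succeq0,\ \operatorname{tr}\Sigma\le1}\ \min_\gamma\ \mathrm E_\gamma(G-G')^\top\Sigma(G-G').$$

Let $\Sigma$ be a maximizer. As in the Johnson–Lindenstrauss lemma, draw $g_1,\dots,g_r$ independently from $\mathcal N(0,\Sigma)$. The difference $G-G'$ has at most $K^2\le n^3$ possible values $z$. For each of them, the inequality $\sum_i\langle g_i,z\rangle^2\ge\frac r2z^\top\Sigma z$ fails with probability at most $e^{-r/16}\le n^{-4}$. Moreover, $\sum_i|g_i|^2\le4r$ with probability at least $3/4$.

Choose an outcome with both properties and take $v_i=g_i/(2\sqrt r)$ in (10). This gives $\eta\lesssim a+h$.

A coupling of blocks can be realized by a measure-preserving bijection. After relabeling $W'$ accordingly, we have $\|S\Psi-S'\Psi'\|=\eta$, and so $\|(\psi-\psi')\Gamma\|\le\eta+Ch$. Finally,

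$$\|W-W'\|\le\|(\psi-\psi')\Gamma\psi^*\|+\|\psi'\Gamma(\psi-\psi')^*\|+Ch\lesssim a+\sigma.\qquad∎$$

## B Lower bound results

### B.1 Embedding discrete distributions

Let $K$ exceed a large absolute constant $K_0$. In this appendix, put $k=\lfloor K/4\rfloor$ and $r=\lceil32\log K\rceil$. By Hoeffding's inequality there are $k$ words in $\{0,1\}^r$ whose weights and pairwise Hamming distances all lie in $[r/4,3r/4]$. Together with their complements, they form $2k$ words at pairwise distance at least $r/4$.

For a distribution $p$ on $\{1,\dots,k\}$, define $W_p\in\mathcal W_K$ as follows. It has $r$ *anchor* blocks $u=1,\dots,r$, each of mass $1/(2r)$. The $i$th word and its complement each have a block of mass $p_i/4$. The value of $W_p$ is

- $0$ between two words;
- $z(u)$ between the word $z$ and the anchor $u$;
- $\frac12+\frac{u+u'}{4r}$ between the anchors $u$ and $u'$.

The block of a node can be generated from one draw from $p$, without knowledge of $p$.

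**Lemma B.1.** *We have $\delta(W_p,W_q)\ge c\min\{(\|p-q\|_1/r)^{1/2},\,r^{-3/2}\}$.*

*Proof.* The degree of a block, that is, the value of $W_p\mathbf 1$ on it, does not depend on $p$. Words have degree at most $3/8$. Anchors have degrees at least $1/2$, spaced $1/(8r)$ apart.

Fix $\iota$ and put $\eta=\|W_p-W_q^\iota\|$. Let $Z,Z'$ be the blocks of a uniform point in the two graphons. Applying the difference to $\mathbf 1$ gives

$$\mathrm P(Z\text{ anchor},\ Z'\ne Z)\le64r^2\eta^2,\qquad\mathrm P(Z\text{ word},\ Z'\text{ anchor})\le64\eta^2.$$

Suppose that $\eta\le r^{-3/2}/16$. Then $\mathrm P(Z=Z'=u)\ge1/(4r)$ for every anchor $u$. Applying the difference to the indicator of this event gives

$$\mathrm P\big(Z,Z'\text{ words},\ Z(u)\ne Z'(u)\big)\le4r\eta^2.$$

Averaging over $u$ shows that $Z,Z'$ are distinct words with probability at most $16r\eta^2$. Hence

$$\tfrac14\|p-q\|_1\le\mathrm P(Z\text{ word},\ Z'\ne Z)\le(16r+64)\eta^2.\qquad∎$$

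### B.2 Proof of Theorem 3

*Agnostic error.* By Theorem 1 of Chan et al. (2014), distinguishing $p=q$ from $\|p-q\|_1\ge\epsilon$ on $k$ symbols, with both errors at most $1/3$, requires $\Omega(\max\{k^{2/3}\epsilon^{-4/3},k^{1/2}\epsilon^{-2}\})$ samples. With $n$ samples from each distribution, this is impossible for $\epsilon=c\min(1,a^2)$.

Such samples suffice to simulate the whole dynamic network with $W_1=W_p$, $W_2=W_q$ and independent features before and after $\tau$. Lemma B.1 now gives the first term for $K\ge K_0$.

For $K<K_0$, use the block matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ of Enikeeva and Klopp. Give the first block mass $1/2$ before $\tau$, and mass either $1/2$ or $1/2+cn^{-1/2}$ afterwards. For small $c$, the two laws of the labels are at total variation distance below $1/3$. In the second case, any relabeling leaves a degree difference of at least $1/4$ on a set of mass at least $cn^{-1/2}$. Thus $\delta(W_1,W_2)\ge\frac14\sqrt c\,n^{-1/4}$.

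*Network sampling error.* Under the null let both graphons equal $1/2$. Under the alternative, replace the graphon on the shorter side of $\tau$ by $1/2+\theta s(x)s(y)$, where $s=\pm1$ on the two halves of $[0,1]$. The distance is $\theta$.

With independent random signs $s_i$ and $\gamma=2\rho\theta^2/(1-\rho/2)\le4\rho\theta^2$, the second moment of the likelihood ratio is

$$\mathrm E\prod_{i<j}(1+\gamma s_is_j)^{\tau_*}\le\mathrm E\exp\Big(\frac{\gamma\tau_*}2\Big(\sum_is_i\Big)^2\Big)\le(1-n\gamma\tau_*)^{-1/2}.$$

For $\theta=\frac14\min\{1,(n\rho\tau_*)^{-1/2}\}$ this is at most $(4/3)^{1/2}$. The total variation distance is then below $1/3$, which gives the second term. ∎

### B.3 Proof of Proposition 5

Take $W_1=W_p$ and let $W_2$ be constant. The data can then be simulated from $n$ draws from $p$. Put $\epsilon=\min(1,\sqrt{k/n})$. The standard Assouad hypercube for multinomials is a finite family of $\ell_1$-diameter at most $C\epsilon$ on which every estimator has maximal $\ell_1$-risk at least $c\epsilon$.

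Given $\hat W$, let $\hat p$ minimize $\delta(\hat W,W_{\hat p})$ over this family. For some $p$, we have $\|\hat p-p\|_1\ge c\epsilon/2$ with probability bounded below by an absolute constant. Since $\delta(W_{\hat p},W_p)\le2\delta(\hat W,W_p)$, Lemma B.1 gives the claim. ∎

## C Auxiliary results

### C.1 Replacing edge noise by a known noise

The next lemma serves the same purpose as the rejection kernels of Brennan, Bresler and Huleihel (2018). Its proof uses a Taylor expansion with independent copies, a known device for bias reduction (see Koltchinskii and Li, 2023).

**Lemma C.1.** *Consider at most $2D$ pairs $(w,s)$ with $\|w\|\le3$, $\|w\|_\infty\le L^2/h$ and $hL^{-4}\le s\le1$. From the edges between a probe $x$ and the landmarks, one can generate a vector whose law, given the features, is within squared Hellinger distance $\lesssim1/(N\min s^2)$ of the law of $(Sw(\varepsilon_x)+s\zeta)_{(w,s)}$. Here the $\zeta$ are independent with density $g$.*

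*Proof.* Assign the landmarks independently and uniformly to $G\le2D(L+1)$ groups, with $L+1$ groups for each pair. Fix a pair $(w,s)$. For its groups $i=0,\dots,L$, put

$$Z_i=\frac G{Ns}\sum_{y\in\text{group }i}X_{xy}w_y,\qquad f=\frac{Sw(\varepsilon_x)}s.$$

Given the groups, the $Z_i$ are independent. Let $f_i$ be their conditional means and $\eta=\max_i|f_i-f|$. Since $\mathrm E(f_i-f)^2\le9G/(Ns^2)$, we have $\mathrm E\eta^2\lesssim1/(Ns^2)$.

The variable $Z_i$ has conditional variance at most $9G^2\sigma^2/s^2$, and its independent summands are bounded by $GL^2\sigma^2/(hs)$. For large $B$ both quantities are at most $L^{-2}$. Therefore

$$\mathrm P(|Z_i-f_i|>u)\le2e^{-cL^2u}\qquad(u\ge1/64).\tag{11}$$

From $|\cosh(x+\mathrm iy)|\ge\cosh x\cos y$ we get $|g(z+u)|\le6g(z)$ for real $z$ and complex $|u|\le1$. Cauchy's estimate gives $|g^{(i)}|\le6\,i!\,g$.

Let $\Delta_i$ be $Z_0-Z_i$ clipped to $[-1/8,1/8]$. We output $s$ times a draw from

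$$z\mapsto\sum_{i=0}^L\frac{g^{(i)}(z-Z_0)}{i!}\,\Delta_1\cdots\Delta_i.$$

This is a probability density, because the derivatives integrate to zero and $\sum_{i\ge1}6\cdot8^{-i}<1$.

Condition on the groups and on $Z_0$, and suppose that $\eta\le1/64$ and $|Z_0-f_0|\le1/64$. The $\Delta_i$ are then independent, and (11) gives $\mathrm E\Delta_i=Z_0-f+O(\eta+1/N)$. Compare the averaged density term by term with

$$g(z-f)=\sum_{i\ge0}\frac{g^{(i)}(z-Z_0)}{i!}(Z_0-f)^i.$$

The difference is at most $Cg(z-Z_0)(\eta+1/N+8^{-L})\le Cg(z-f)(\eta+1/N)$. Hence $H^2\le C(\eta^2+1/N)$.

This bound is trivial when $\eta>1/64$. By (11), the exceptional values of $Z_0$ add at most $1/N$. Given the groups, different pairs use independent edges. Subadditivity and convexity of $H^2$ complete the proof. ∎

### C.2 Rounding with few outcomes

The following shifting argument is standard; see Hoza and Klivans (2018).

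**Lemma C.2.** *Let $\omega=1/(8D+8)$. There is a map $\mathsf c$ from $\mathbb R^D$ to unit cubes with the following properties.*

*(a) On the ball $\|z-z^0\|_\infty\le\omega$, it takes at most $D+1$ values, each of which contains $z^0$.*

*(b) The cube $\mathsf c(z)$ does not change when coordinates of modulus at most $1/8$ are replaced by zero.*

*Proof.* For $i=0,\dots,D$, take the unit grid with walls at $\frac14+4i\omega+\mathbb Z$ in every coordinate. Each coordinate of $z$ is within $\omega$ of a wall for at most one grid. So there is a first grid whose walls are farther than $\omega$ from all coordinates. Let $\mathsf c(z)$ be the cube of that grid containing $z$.

This cube also contains $z^0$, and each grid has only one such cube, which gives (a). Part (b) holds because all walls are at distance at least $1/8>\omega$ from $[-1/8,1/8]$. ∎

### C.3 Concentration of the closeness statistic

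**Lemma C.3.** *Let $\nu_b,\nu'_b$ be independent Poisson variables with means $Np_b,Nq_b$, and let $t\ge1$. With probability at least $1-6e^{-t}$,*

$$cN\sum_b\frac{(p_b-q_b)^2}{p_b+q_b+1/N}-C(\sqrt{\kappa t}+t)\ \le\ \chi\ \le\ CN\sum_b\frac{(p_b-q_b)^2}{p_b+q_b}+C(\sqrt{\kappa t}+t).$$

*Proof.* Put $n_b=\nu_b+\nu'_b$, $\lambda_b=N(p_b+q_b)$, $\theta_b=(p_b-q_b)/(p_b+q_b)$ and $\mu=\sum_b(n_b-1)_+\theta_b^2$.

Given all the $n_b$, write $\nu_b-\nu'_b=n_b\theta_b+\sqrt{n_b}\,\xi_b$. The $\xi_b$ are independent, centered and $1$-sub-Gaussian, with variances $1-\theta_b^2$. Then

$$\chi=\mu+\sum_{n_b\ge2}\big[2\theta_b\sqrt{n_b}\,\xi_b+\xi_b^2-\mathrm E\xi_b^2\big].$$

The linear part is sub-Gaussian with variance proxy at most $8\mu$. The quadratic part is a sum of $\kappa$ centered sub-exponential variables. Thus $|\chi-\mu|\le\mu/2+C(\sqrt{\kappa t}+t)$ with probability at least $1-4e^{-t}$.

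It remains to bound $\mu$. The Poisson moment generating function gives $\mathrm Ee^\mu\le\exp(2\sum_b\lambda_b\theta_b^2)$. For the lower tail, if $\lambda_b\ge4$, then

$$\mathrm Ee^{-(n_b-1)_+\theta_b^2}\le e^{\theta_b^2-\lambda_b\theta_b^2/2}\le e^{-\lambda_b\theta_b^2/4}.$$

If $\lambda_b<4$, the same expectation is at most $1-\mathrm P(n_b\ge2)\theta_b^2/2\le e^{-c\lambda_b^2\theta_b^2}$. Therefore

$$\mathrm Ee^{-\mu}\le\exp\Big(-c\sum_b\frac{\theta_b^2\lambda_b^2}{1+\lambda_b}\Big).$$

Markov's inequality, applied to $e^{\mu}$ and $e^{-\mu}$, completes the proof. ∎
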